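# A Seventh-Power Resolution Law for Total Variation Recovery of a Convex Inclusion from Random Radial Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a detail can be recovered exactly by minimizing isotropic total variation (TV), given the noiseless Fourier transform of a continuum image on $m$ random radial lines. The image is a homogeneous convex body containing a homogeneous convex inclusion of size $r$, both with smooth, positively curved boundaries. For almost every position of the inclusion, the threshold is $r=m^{-7+o(1)}$. With probability tending to one, recovery is exact if $r\to0$ and $r\ge m^{-7+\varepsilon}$, and fails if $r\le m^{-7-\varepsilon}$. TV thus goes far beyond the classical resolution $1/m$, but a number of lines polylogarithmic in $1/r$ is insufficient. The failure result extends to other images enclosed by such a boundary, and shows that the error on the continuum Shepp–Logan phantom decays at most polynomially in $m$.

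## I. Introduction

Analysis sparse recovery reconstructs a signal by minimizing the $\ell_1$ norm of a linear transform of it. Tan, Eldar, Beck and Nehorai [1] study smoothing and decomposition methods for this problem and prove recovery for tight frames under a restricted isometry condition. Their main experiment uses the image gradient and 15 radial Fourier lines of the Shepp–Logan phantom [2]. Their theorem does not cover this experiment, which goes back to the opening example of [3]. We study the question behind it: how much detail do $m$ radial lines determine through TV minimization?

By the Fourier slice theorem, the line in direction $\theta$ carries the same information as the projection $P_\theta u(\xi)=\int u(\xi\theta+t\theta^\perp)\,dt$. For a set $\Theta$ of $m$ directions, the problem is
$$
\min_v\ \mathrm{TV}(v)\quad\text{subject to } P_\theta v=P_\theta u,\quad\theta\in\Theta. \tag{1}
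$$
Classical sampling theory gives resolution $r\approx1/m$ [4]. A sparsity count suggests much more. On a grid of pitch $r$, a piecewise constant image has $O(1/r)$ nonzero gradients and each line supplies about $1/r$ samples. One might therefore expect polylogarithmically many lines to suffice.

Existing guarantees do not decide between these predictions. They concern incoherent measurements or independent Fourier samples [5], [6], Cartesian lines [7], or a number of projections at least proportional to the wavelet sparsity [8]. Phase transitions in discrete tomography are studied in [9], [10]. In the continuum, exact TV recovery is known for certain axis-parallel images from low frequencies [11] and for certain differential operators [12]. The support recovery theory of [13] assumes a source condition and describes identifiability as largely open.

We consider
$$
u=\mathbf 1_D+c_0\mathbf 1_{x_0+rD'},\qquad c_0\ne0,\quad x_0\in D, \tag{2}
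$$
where $D,D'$ have smooth, positively curved boundaries. For independent uniform directions, every $\varepsilon>0$ and $r=r_m\to0$, we prove that with probability tending to one,
$$
\begin{aligned}
r\ge m^{-7+\varepsilon}&\ \Longrightarrow\ u\text{ is the unique solution of (1)},\\
r\le m^{-7-\varepsilon}&\ \Longrightarrow\ u\text{ is not a solution of (1)}.
\end{aligned} \tag{3}
$$
The first implication holds for every $x_0\in D$, and the second for almost every $x_0$.

Informally, the obstruction lies on the outer edge. Removing a fraction $t$ of the inclusion saves about $tr$ in TV. Each lost projection can be written into the outer edge at cost $t^2r$, once that edge is blurred to width $mr$. Making one such blur invisible costs $m^3(mr)^2$. The balance $tr-m(t^2r+m^5r^2)$ can be positive when $r\ll m^{-7}$. Most of the work is to show that no other perturbation does better.

We use dual certificates as in [11], [13], [14], chord involutions as in [15], [16], parabolic scaling as in [17], and independent batches as in the golfing scheme [18].

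Section II introduces the model. Section III proves the failure result, and Section IV proves exact recovery. Proofs of the technical lemmas are in the Appendix.

Throughout, $c,C>0$ may depend on the shapes, $c_0$, $x_0$, $\varepsilon$ and fixed integer parameters, but not on $m$ or $r$. "With high probability" means with probability tending to one. A function is *smooth at scale $b$ with size $S$* if $|f^{(i)}|\le C_iSb^{-i}$ for all $i$. The smooth cutoff $\chi$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

## II. Radial Sampling and the Analysis Model

### A. The Model

Images are functions of bounded variation supported in the closed unit disc $\overline\Omega$, and $\mathrm{TV}(v)=|Dv|(\mathbb R^2)$ uses the Euclidean norm. We identify $\theta(s)=(\cos s,\sin s)$ with its angle $s$ modulo $\pi$. Random sampling means that $\Theta$ consists of the first $m$ terms of an independent uniform sequence.

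A *ghost* is an image whose measured projections vanish. A *ridge sum* is a function $\sum_{\theta\in\Theta}f_\theta(\theta\cdot x)$. An *oval* is a bounded open convex set whose boundary is $C^\infty$ with positive curvature. We take ovals $D,D'$ with $\overline D\subset\Omega$, and write $\Gamma=\partial D$.

**Definition II.1.** A point $x_0\in D$ is *regular* if, for all $t>0$, the chords through $x_0$ whose end tangents are within angle $t$ of parallel have directions of total measure at most $C\sqrt t$.

Almost every point is regular. Indeed, a chord depends smoothly on its two end normals, so this measure, integrated over $x_0$, is $O(t)$. Markov's inequality and Borel–Cantelli over dyadic $t$ give the claim. An affine map to the disc shows that every point of an ellipse except its center is regular.

### B. Certificates

Let $\varrho(x)$ be the distance from $x$ to the two edges of (2). A *certificate* is a $C^1$ field $z$ near $\overline\Omega$ whose divergence is a ridge sum and which satisfies
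$$
z=Du/|Du|\ \text{ on the edges},\qquad |z|\le1-c\varrho^2. \tag{4}
$$

**Lemma II.1.** If a certificate exists and $r$ is small, then (2) is the unique solution of (1).

**Proof:** Integration by parts gives
$$
\mathrm{TV}(v)\ge\mathrm{TV}(u)-\sum_\theta\langle f_\theta,P_\theta(v-u)\rangle+c\int\varrho^2\,d|Dv|. \tag{5}
$$
A feasible $v$ with $\mathrm{TV}(v)\le \mathrm{TV}(u)$ is therefore a combination of the two indicators in (2). A single projection determines both coefficients. $\square$

### C. Coordinates Near the Outer Edge

Near $\Gamma$ we use arclength $\sigma$ and inward signed distance $d$. Let $\tau$ be the unit tangent, $\nu$ the inward normal, $\kappa$ the curvature, and $J=1-\kappa d$. Then
$$
J\operatorname{div}(p\tau+q\nu)=\partial_\sigma p+\partial_d(Jq),
$$
and $\operatorname{curl}\psi=-\partial_d\psi\,\tau+J^{-1}\partial_\sigma\psi\,\nu$ is divergence free.

The smooth involution $T_s$ of $\Gamma$ exchanges the ends of each chord perpendicular to $\theta(s)$. For fixed $y$, the map $s\mapsto T_sy$ is a diffeomorphism from $\mathbb R/\pi\mathbb Z$ onto $\Gamma$.

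## III. Failure Below the Resolution Limit

In this section $u$ is any image that equals a constant plus a nonzero multiple of $\mathbf 1_D$ near $\Gamma$. We normalize the multiple to one and fix $x_0\in D$.

**Definition III.1.** Let $1\le H\le m^2$. A *defect of size $r$* is a function $g$ supported in $B(x_0,Cr)$, with $|g|\le C$, such that
$$
\mathrm{TV}(u+g)\le\mathrm{TV}(u)-cr,\qquad \|(P_\theta g)'\|_p^p\le C_pHr\quad(\theta\in\Theta,\ 1\le p<2).
$$

Removing the inclusion from (2) gives a defect with $H=1$, since projections of an oval have only square-root singularities.

The line through $x_0$ perpendicular to $\theta\in\Theta$ meets $\Gamma$ twice. Let $y_\theta$ be the intersection whose normal is farther in angle from $\Theta$, and let $\alpha_\theta$ be that angular distance. Let $\delta_\theta$ be the distance from $\theta$ to $\Theta\setminus\{\theta\}$. Cap both distances at $1/m$, and put
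$$
S_\theta=\delta_\theta^{-1}\alpha_\theta^{-3/2},\qquad S=\sum_\theta S_\theta.
$$
For fixed $0<\varepsilon\le1$, assume that $u$ has a defect with
$$
\alpha_\theta,\delta_\theta\ge m^{-3}\ \text{ for all }\theta,\qquad HrS^2\le m^{-\varepsilon}. \tag{6}
$$
In particular, $r\le m^{-7}$. In this section set $M=m^{\varepsilon/20}$ and $w_\theta=Mr/\delta_\theta$.

**Lemma III.1 (Transplanting projections).** There are images $\tilde g,g_\theta,\tilde g_\theta$ such that $\tilde g-\sum_\theta\tilde g_\theta$ is a ghost and
$$
\mathrm{TV}(u+\tilde g)\le\mathrm{TV}(u)-cr,\qquad \mathrm{TV}(\tilde g_\theta-g_\theta)\le rm^{-2}.
$$
Each $g_\theta$ is supported within $Cw_\theta$ of $y_\theta$, with $\|g_\theta\|_1\le Cr^2$ and $\|\nabla g_\theta\|_p^p\le C_pHrw_\theta^{1-p}$ for $1\le p<2$.

**Lemma III.2 (Invisible blurring).** There are an image $b_\theta$ and a ghost $\tilde b_\theta$ such that $\nabla(u+b_\theta)=c\nu/w_\theta$ on the support of $g_\theta$, and
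$$
\mathrm{TV}(u+b_\theta)-\mathrm{TV}(u)+\mathrm{TV}(\tilde b_\theta-b_\theta)\le CM^7r^2S_\theta^2.
$$

**Theorem III.1.** Under (6), for large $m$ there is a feasible $v$ in (1) with
$$
\mathrm{TV}(v)\le\mathrm{TV}(u)-\frac{cr}{Hm^3}.
$$

**Proof:** For vectors $a\ne0$, $b$ and $1\le p\le2$,
$$
|a+b|\le|a|+\frac{a\cdot b}{|a|}+2|b|^p|a|^{1-p}.
$$
Apply this with $a=c\nu/w_\theta$ and $b=-t\nabla g_\theta$. The linear term integrates to $t\int g_\theta\operatorname{div}\nu=O(tr^2)$. The lemmas give
$$
\mathrm{TV}(u+\tilde b_\theta-t\tilde g_\theta)-\mathrm{TV}(u)\le C\left(M^7r^2S_\theta^2+trm^{-2}+Ht^pr\right).
$$
Choose $p=2-\varepsilon/20$ and $t=t_\theta=\max\{S_\theta\sqrt{r/H},\,1/(Hm^2)\}$. Then $t_\theta^{p-1}\le M^4t_\theta$. Dividing the last bound by $t_\theta$ and summing over $\theta$ gives at most
$$
CM^7r\left(S\sqrt{Hr}+1/m\right)=o(r).
$$
Let $\lambda=(1+\sum_\theta t_\theta^{-1})^{-1}\ge1/(2Hm^3)$ and
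$$
v=\lambda(u+\tilde g)+\sum_\theta\frac{\lambda}{t_\theta}\left(u+\tilde b_\theta-t_\theta\tilde g_\theta\right).
$$
Then $v-u$ is a ghost, and convexity of TV proves the bound. $\square$

**Theorem III.2.** Let $x_0$ be regular and $\Theta$ random. For every $\varepsilon>0$, with high probability all $\alpha_\theta,\delta_\theta\ge m^{-3}$ and $S\le m^{7/2+\varepsilon}$. Consequently, if $r\le m^{-7-\varepsilon}$, then with high probability (2) is not a solution of (1).

**Proof:** A union bound gives the lower bounds with probability $1-O(1/m)$.

Condition on one direction $\theta$. Its two end normals are bounded away from $\theta$. For $t<1/m$, the event $\alpha_\theta\le t$ requires two further directions, unless those normals are within $2t$ of each other. A small $\delta_\theta$ requires another direction. Regularity therefore gives
$$
\mathbb P(\alpha_\theta\le t,\ \delta_\theta\le t')\le Cmt'\left((mt)^2+mt^{3/2}\right),\qquad t,t'\le1/m.
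$$
Summing over dyadic $t,t'\in[m^{-3},m^{-1}]$ bounds the expectation of $S_\theta$, restricted to this range, by $Cm^{5/2}\log^2m$. Markov's inequality bounds $S$. For the last assertion, use this bound with a smaller $\varepsilon$ and apply Theorem III.1. $\square$

**Remarks:**

1. With high probability, every solution $\hat v$ for the Shepp–Logan phantom satisfies $\mathrm{TV}(\hat v-u)\ge m^{-14}$. Take $x_0$ at a transversal crossing of two inner ellipses, away from the center of the outer one. In one of the four sectors, $u$ jumps upward across both sides. Lowering $u$ by a small constant on a tip of size $r$ gives a defect, by the strict triangle inequality. With high probability all projection rays make angle at least $m^{-3/2}$ with the three limiting sides, so $H=m^{3/2}$ is allowed. Apply Theorem III.1 with $r=m^{-9}$.

2. For equispaced lines, recovery fails when $r\le m^{-8-\varepsilon}$, outside a set of positions of area $o(1)$. In a compact subset of $D$, the positions with $\alpha_\theta\le t$ have area $O(mt)$. Outside a set of area $o(1)$, we thus have $\alpha_\theta\ge m^{-3}$ and $S\le m(\sum\alpha_\theta^{-1})^{3/2}\le m^{4+o(1)}$. We do not claim that this exponent is sharp.

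## IV. Exact Recovery Above the Resolution Limit

We now take $u$ as in (2), with any $x_0\in D$. Adding directions preserves exact recovery. By decreasing $\varepsilon$ and discarding directions, we may assume $\varepsilon\le1$ and $r\asymp m^{-7+\varepsilon}$. In this section set
$$
M=m^{\varepsilon/30},\quad h=\frac{M^2}{m},\quad a=Mh,\quad \ell=M^2h,\quad r'=Mr,\quad d_1=\frac{\ell^3}{M}.
$$
The essential relations are
$$
\ell^7=o(r),\qquad r'=o(\ell^3/M). \tag{7}
$$

A quantity is *negligible* if, for any prescribed $k,A$, its $C^k$ norm is at most $m^{-A}$ once the fixed integers $n,L$ below, and then $m$, are large enough. A smooth field is *nearly admissible* if its divergence is a ridge sum plus a negligible function. Negligible modifications preserve this property.

Split $\Theta$ into $2L+1$ groups of comparable size, with $L$ even. With high probability, the first group meets every interval of length $h$. Selecting nodes in alternate intervals and integrating local Lagrange interpolants gives a quadrature rule with
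$$
\Big|\sum_s\omega_sf(s)-\int f\Big|\le Ch^n\|f^{(n)}\|_\infty,\qquad \sum_{s\in V}|\omega_s|\le C(|V|+h) \tag{8}
$$
for periodic $f$ and intervals $V$.

For another group, a *batch of width $b\ge h$* is the probability distribution on that group with weights proportional to a smooth bump of width comparable to $b$. The bump is chosen independently of the group. Write $N\phi$ for the batch average of $\phi\circ T_s$.

**Lemma IV.1 (Mixing).** Let $\|\phi\|_{C^i(\Gamma)}\le C_im^{7(i+1)}$, and let $N_1,\dots,N_L$ come from batches of width $b$ in distinct groups independent of $\phi$. With probability at least $1-e^{-cM}$, the function $N_L\cdots N_1\phi$ differs negligibly from one that is smooth at scale $b$ with size $\|\phi\|_\infty$. It is itself negligible if $\int\phi\psi$ is negligible for all $\psi$ smooth at scale $b$ with size one.

The next field certifies the inclusion. Its streaks cancel in pairs where they cross $\Gamma$.

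**Lemma IV.2 (Streaks).** With high probability there are a nearly admissible field $z_1$ and polynomially many points $y_i\in\Gamma$, with weights $\omega_i\ge0$, such that:

(a) $z_1=Du/|Du|$ on the inclusion edge $\Gamma'$, and $|z_1|\le1-c\min\{1,\operatorname{dist}(x,\Gamma')^2/r^2\}$. Outside $B(x_0,rh^{-1/2})$, $z_1=o(1)$.

(b) The points $y_i$ in any arc of length $\ell$ have total weight at most $C\ell$.

(c) For $|d|\le\ell$, we have $z_1=\sum_i\omega_ip_i\tau$, where $|p_i|\le C\min\{1,\ell|d|/r'\}$. Each $p_i$ is supported in two strips $|\sigma-\sigma_{ij}(d)|\le C'r'$, $j=1,2$, with $\sigma_{ij}$ smooth, $\sigma_{ij}(0)=y_i$ and $|\sigma_{ij}'|\le C$.

These tangential streaks could push the certificate outside the unit ball. We compensate by reducing its normal component near each crossing.

**Lemma IV.3 (Wells).** With high probability there are nearly admissible fields $W_i$, vanishing near $x_0$, with $|\sum_i\omega_iW_i|\le C\ell^3$. For $|d|\le\ell^2/2$,
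$$
JW_i=\Big(Q_i(\sigma)+B_i(\sigma)\int_0^dJ-U_i(\sigma,d)\Big)\nu.
$$
The functions $Q_i,B_i,U_i$ vanish unless $|\sigma-y_i|\le C\ell$. The first two are smooth at scale $\ell$, with sizes $\ell^2$ and $1$. Moreover, $0\le U_i\le C|d|$ and
$$
U_i\ge c\min\{d^2/\ell^4,\ell^4\}\qquad\text{for }|\sigma-y_i|\le2\ell^3. \tag{9}
$$

**Lemma IV.4 (Absorption).** For any fixed $C_1$ and large $m$, there are smooth functions $\Psi_i$ supported in $|d|\le2d_1$, $|\sigma-y_i|\le2\ell^3$, with $|\nabla\Psi_i|\le C\ell$ and $\nabla\Psi_i=0$ on $\Gamma$, such that for $|d|\le\ell^2/2$,
$$
\frac{U_i}{M\ell^3}+\partial_\sigma\Psi_i\ge C_1\ell\left(p_i^2\mathbf 1_{|d|\le d_1}+(\partial_d\Psi_i)^2\right). \tag{10}
$$

**Lemma IV.5 (Boundary layer).** There are a constant $R$ and a smooth positive function $I$, with a unique nondegenerate maximum $I(0)=1$, for which the following holds under (8). Given $f_1,f_2$ smooth at scale $\ell$ with size $1/M$, there is a nearly admissible field $z_0$, written $p\tau+q\nu$ near $\Gamma$, with
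$$
p=0,\qquad q=1+f_1,\qquad a^2\partial_dq=f_2\quad\text{on }\Gamma.
$$
Put $\bar d=d/a^2$. For $|\bar d|\le R$, both $p$ and $q-I(\bar d)$ are $O(1/M)$, together with two $\bar d$-derivatives. Elsewhere $|z_0|\le1/2$, and $z_0$ vanishes near $x_0$.

**Lemma IV.6 (Exact correction).** There are $k,A$, depending only on $D,D',x_0$, such that almost surely the following holds for large $m$. If a smooth field satisfies (4) and its divergence is within $m^{-A}$ of a ridge sum in $C^k$, then a certificate exists.

**Theorem IV.1.** Let $u$ be given by (2), with any $x_0\in D$, and let $\Theta$ be random. If $r\to0$ and $r\ge m^{-7+\varepsilon}$ for some $\varepsilon>0$, then with high probability $u$ is the unique solution of (1).

**Proof:** Consider the nearly admissible field
$$
z=z_0+z_1+\frac1{M\ell^3}\sum_i\omega_iW_i-\sum_i\omega_i\operatorname{curl}\Psi_i.
$$
The terms containing $Q_i,B_i$ are $O(1/M)$ for $|\bar d|\le R$, together with their $\bar d$-derivatives, and are smooth in $\sigma$ at scale $\ell$. Choose $f_1,f_2$ to cancel their value and first normal derivative on $\Gamma$. In this layer,
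$$
z=(p_*+X)\tau+(q_*-Y)\nu,
$$
where $p_*=O(|\bar d|/M)$, $q_*=I(\bar d)+O(\bar d^{\,2}/M)$, and
$$
X=\sum_i\omega_i(p_i+\partial_d\Psi_i),\qquad
Y=\frac1J\sum_i\omega_i\Big(\frac{U_i}{M\ell^3}+\partial_\sigma\Psi_i\Big).
$$
We have $q_*\ge c$ and $0\le Y=o(1)$. Cauchy–Schwarz and Lemma IV.2(b) give
$$
X^2\le C\ell\sum_i\omega_i\left(p_i^2+(\partial_d\Psi_i)^2\right).
$$
For large enough $C_1$, (10) implies $2X^2\le q_*Y+C\ell^2\mathbf 1_{|d|>d_1}$. Since $d_1/a^2=M\ell$, the last term is $O(\bar d^{\,2}/M^2)$. Therefore
$$
|z|^2\le q_*^2-q_*Y+2p_*^2+2X^2\le1-c\bar d^{\,2}.
$$
Also $z=\nu$ on $\Gamma$. Near $x_0$ we have $z=z_1$, and elsewhere outside the layer $|z|\le1/2+o(1)$. Thus (4) holds, and Lemmas IV.6 and II.1 complete the proof. $\square$

**Remarks:**

1. Theorems III.2 and IV.1 prove (3). Equivalently, the critical number of random lines is $r^{-1/7+o(1)}$.

2. The certificate also controls the isotropic continuum version of the relaxed analysis LASSO of [1]:
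$$
\min_{v,\ q\in L^2(\Omega;\mathbb R^2)}\ \tfrac12\|Pv-b\|_2^2+\lambda|Dv-q|(\mathbb R^2)+\tfrac\rho2\|q\|_2^2,
$$
where $P=(P_\theta)_{\theta\in\Theta}$. The last two terms are at least $\lambda\mathrm{TV}(v)-\pi\lambda^2/(2\rho)$. Suppose $\|b-Pu\|_2\le\varepsilon_0$, and let $F$ be the joint $L^2$ norm of the profiles in (5). Comparison with $(u,0)$ gives
$$
c\int\varrho^2\,d|D\hat v|\le\frac{(\varepsilon_0+\lambda F)^2}{2\lambda}+\frac{\pi\lambda}{2\rho}.
$$
Here $F$ depends on $m$ and $r$, so this does not assert seventh-power resolution at a fixed noise level.

## V. Conclusion

For a smooth, positively curved inclusion in a body of the same kind, at almost every position, exact TV recovery from $m$ random radial lines has resolution $m^{-7+o(1)}$. The limit comes from an interaction between the inclusion and the distant outer edge, which a sparsity count does not detect. The failure bound allows general interior structure, while the matching recovery theorem is proved for (2). We do not determine the sharp rate for intersecting edges, or the thresholds for the anisotropic pixel model used in [1].

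## Appendix

**Proof of Lemma III.1:** Let $K\in C_c^\infty(\mathbb R^2)$ have integral one and vanishing moments of orders $1,\dots,n$. Put $f=g-g*K_{R_0r}$, where the subscript denotes normalized dilation. The subtracted term has TV at most $Cr/R_0$. Hence $f$ is still a defect for a large constant $R_0$. With a smooth bump $\beta$ of integral one, define
$$
g_\theta(x)=(P_\theta f)(\theta\cdot x)\,w_\theta^{-1}\beta\big(\theta^\perp\cdot(x-y_\theta)/w_\theta\big).
$$
Then $P_\theta g_\theta=P_\theta f$, and the stated norm bounds follow by differentiation.

Let $A_\theta$ average along $\theta^\perp$ over length $m^4r$, using a smooth probability density with nonnegative Fourier transform. Its multiplier $\zeta_\theta$ lies in $[0,1]$, and $P_\theta A_\theta=P_\theta$. Set
$$
\Pi=\prod_\theta(\mathrm{Id}-A_\theta),\qquad \Pi_\theta=\prod_{\theta'\ne\theta}(\mathrm{Id}-A_{\theta'}),
$$
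$$
\tilde g=\Pi f+\sum_\theta A_\theta\Pi_\theta f,\qquad \tilde g_\theta=\Pi_\theta g_\theta.
$$
Both $\tilde g$ and $\sum\tilde g_\theta$ have $\theta$-projection $P_\theta\Pi_\theta f$. Supports grow by at most $Cm^5r=o(1)$, so their difference is a ghost.

Rescale to $r=1$. Then $|\hat f(\xi)|\le C\min\{1,|\xi|^n\}$. The multipliers producing $f-\tilde g$ and $g_\theta-\tilde g_\theta$ are nonnegative and bounded by $\sum_{\theta\ne\theta'}\zeta_\theta\zeta_{\theta'}$ and $\sum_{\theta'\ne\theta}\zeta_{\theta'}$, respectively. Also,
$$
\max\{|\theta^\perp\cdot\xi|,|\theta'^\perp\cdot\xi|\}\ge c\delta_\theta|\xi|.
$$
Both differences therefore have Fourier transform bounded by $Cm^2|\xi|^n(1+M|\xi|)^{-n-3}$. Their gradients have $L^2$ norm at most $Cm^2M^{-n}$, and their supports have diameter $O(m^5)$. For large $n$, their TV is at most $m^{-2}$. Scale back. $\square$

**Proof of Lemma III.2:** Put $w=w_\theta$, $l=\alpha_\theta/M$ and $e=l^2/M$. By (6), $w\le M\delta_\theta\alpha_\theta^3=o(e)$. Center $\sigma$ at $y_\theta$. Let $f(d)$ be the linear ramp from zero to one on $[-C'w,C'w]$, minus the unit step, and set $b_\theta=\chi(\sigma/l)^2f(d)$. For large $C'$, the ramp contains the support of $g_\theta$.

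The normal component of $D(u+b_\theta)$ is nonnegative near $\Gamma$. Its integral is unchanged, since $f$ is odd and $J\operatorname{div}\nu=-\kappa$. The inequality $\sqrt{q^2+p^2}\le q+p^2/(2q)$ gives
$$
\mathrm{TV}(u+b_\theta)-\mathrm{TV}(u)\le Cw^2/l.
$$
Let $b'=\chi(\sigma/l)^2(f*K_e)(d)$, with an even one-dimensional kernel as above. Since $\int f=0$,
$$
\mathrm{TV}(b')\le Cw^2l/e^2=CM^7r^2S_\theta^2.
$$
Define $\tilde b_\theta=\Pi(b_\theta-b')$, now with averaging length $l$. Since $ml=o(1)$, this is a ghost.

Along any averaging segment meeting the support, $d$ is monotone with speed at least $l$, by the definition of $\alpha_\theta$. Using $d$ as the variable of integration,
$$
A_{\theta'}(b_\theta-b')(x)=\int f\,(\psi_x-K_e*\psi_x),
$$
where $\psi_x(d)$ is smooth at scale $l^2$ in $x$ and $d$, with size $l^{-2}$. The gradient of this expression is at most $Cw^2l^{-6}M^{-n}$. The multiplier of $\mathrm{Id}-\Pi$ lies between zero and $\sum\zeta_{\theta'}$. Thus the last correction has TV at most $w^2$ for large $n$. $\square$

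**Proof of Lemma IV.1:** Let $\bar N_j$ average against the normalized bump itself, and put $\Delta_j=N_j-\bar N_j$. Then
$$
N_L\cdots N_1=\Delta_L\cdots\Delta_1+\sum_jN_L\cdots N_{j+1}\bar N_j\Delta_{j-1}\cdots\Delta_1.
$$
Since $mb\ge M^2$, Bernstein's inequality gives $|\Delta_jf(y)|\le M^{-1/2}\|f\|_\infty$ for fixed $f,y$, except with probability $e^{-cM}$. Condition on the groups in turn and use a polynomial-size net in $y$. The first term applied to $\phi$ then has supremum at most $Cm^7M^{-L/2}$. Its $C^{2k}$ norm is $O(m^{14k+7})$, so interpolation makes it negligible.

In the remaining terms, change variables from $s$ to $T_sy$ in $\bar N_j$. Each becomes an integral of $\phi$ against a kernel smooth at scale $b$, with size $1/b$ and support of length $O(b)$, averaged over smooth changes of variables. Both conclusions follow. $\square$

**Proof of Lemma IV.2:**

*The inclusion.* Take a smooth compactly supported field $Z_1$ equal to the appropriately signed normal on $\partial D'$, with $|Z_1|\le1-c\min\{1,\operatorname{dist}(\cdot,\partial D')^2\}$. Let $\chi_0$ be a cutoff equal to one on its support. Let $K$ be a real Schwartz function with $\hat K=1$ near zero.

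For large $R_0$, a Neumann series solves $Y=Z_1+\chi_0(K_{R_0}*Y)$. The Schwartz field
$$
Z=Y-K_{R_0}*Y=Z_1-(1-\chi_0)(K_{R_0}*Y)
$$
has the same edge values and a bound of the same form, and $\hat Z$ vanishes near zero. Polar Fourier inversion gives
$$
Z(x)=\int_0^\pi Z_s(\theta(s)\cdot x)\,ds,
$$
with Schwartz profiles whose moments all vanish.

Apply (8), rescale about $x_0$, and cut each profile off at distance $r'$. The resulting field differs negligibly from $Z((x-x_0)/r)$ on $B(x_0,rh^{-1/2})$ and is $O(h^{1/2})$ outside. Call its summands the root streaks.

*Cancellation on $\Gamma$.* Before weighting, the divergence of a root streak leaves two packets on $\Gamma$. A packet centered at $y$ is supported within $Cr'$ of $y$, satisfies
$$
|\phi^{(i)}(\sigma)|\le C_ir^{-1-i}(1+|\sigma-y|/r)^{-2},
$$
and has negligible integral against functions smooth at scale $h$. The last property follows from the vanishing moments and Taylor's formula. Composition with $T_s$ preserves these properties.

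Let $\Lambda_s\phi$ be the ridge function with trace $\phi+\phi\circ T_s$, supported in the corresponding strip. For each packet $\phi_0$ of a root direction $s_0$, draw $s_1,\dots,s_L$ from batches supported alternately in $s_0+[h,2h]$ and $s_0-[h,2h]$. Put $\phi_j=\phi_{j-1}\circ T_{s_j}$. Add, with the root's weight, the batch average of
$$
\sum_{j=1}^L(-1)^j\Lambda_{s_j}\phi_{j-1}.
$$
Near the support of $\phi_j$, the terms pair as $\pm(\Lambda_{s_j}\phi_j-\Lambda_{s_{j+1}}\phi_j)$. For $j=L$, supply partners locally in the common direction $s_0$. Their sum is negligible by Lemma IV.1.

Each new chord is obtained by rotating the previous one about an endpoint. The endpoints and the signs of rotation both alternate, so the chords drift away from $x_0$ by at least $ch$ per step. They remain within $Ch$ of their root chord. Take the $y_i$ to be the packet centers and the $\omega_i$ their absolute weights. Then (8) gives (b).

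*The fields.* For each new streak, take the primitive of its profile times its direction, and cut it off to its strip. This gives a bounded field with negligible divergence error.

For any streak field $w$, let $\psi=\int^\sigma Jw\cdot\nu$ near a crossing. The total flux is negligible by oscillation, so $\psi$ can also be cut off to the strip. Its gradient is bounded. Subtracting the curl of $\psi$, cut off at a fixed distance from $\Gamma$, makes the field tangential near $\Gamma$ up to a negligible error.

For a pair, the tangential component is now a primitive in $\sigma$ of $J(\Lambda_s\phi-\Lambda_{s'}\phi)$. The two lines through $(\sigma,d)$ meet $\Gamma$ within $Ch|d|$ of each other. Thus the integrand is at most $Ch|d|/r^2$ on a set of length $Cr'$. Since $hr'/r^2=\ell/r'$, (c) follows after a negligible modification.

Away from a fixed small ball about $x_0$, the streaks through a point have total weight $O(h)$. Inside that ball, a new streak contains a given point only if its last direction lies in an interval of length $Cr'$. With high probability, such an interval contains at most one sample, of batch weight $O(M^{-2})$. The new streaks therefore sum to $o(1)$, and they miss $B(x_0,rh^{-1/2})$. Discarding the negligible error near $\Gamma'$ proves (a). $\square$

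**Proof of Lemma IV.3:** Draw $t_0\in\Gamma$ from a smooth density at scale $\ell^3$ about $y_i$, bounded below by $c\ell^{-3}$ on $|t_0-y_i|\le3\ell^3$. Use batches of width $\ell$ from the unused groups to form an inscribed path
$$
t_{-L}<\cdots<t_0<\cdots<t_L
$$
with successive gaps comparable to $\ell$. Such batches exist because, in the normal-angle parameter, $T_s(t)=2s-t+O((s-t)^2)$.

Write each chord as $\theta\cdot x=\xi$, with $\theta$ pointing outward, and let $h_D$ be the support function of $D$. Assign it the field
$$
(\theta\cdot x-\xi)_+\,\chi\big((\theta\cdot x-h_D(\theta))_+/\ell^2\big)\,\theta.
$$
Let $W$ be the average of the sum over the path. It is a smooth field of magnitude $O(\ell^2)$, and $E=\operatorname{div}W$ is a ridge sum. For $|d|\le\ell^2$, the function $E$ is an average of sums of half-plane indicators, each nonincreasing in $d$. Hence
$$
U_i=\int_0^dJ\,\big(E(\sigma,0)-E(\sigma,d')\big)\,dd'
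$$
satisfies $0\le U_i\le C|d|$.

Near $t_0$, the chord $t_0t_1$ crosses $\Gamma$ with slope comparable to $\ell$. Averaging its indicator gives
$$
|E(\sigma,d)-E(\sigma,0)|\ge c\min\{1,|d|/\ell^4\}
$$
for $|\sigma-y_i|\le2\ell^3$. This proves (9).

The trace of $E$ is $\mathbb P(t_{-L}<\sigma)-\mathbb P(t_L<\sigma)$, with probabilities over the path. Locally each term is $N_L\cdots N_1$ applied to the distribution function of $t_0$, extended smoothly to $\Gamma$. By Lemma IV.1 and a union bound over $i$, the trace differs negligibly from a function $B_i$ with the stated properties.

Choose a bump $Q_i$ at scale $\ell$ with the same integral over $\Gamma$ as $W\cdot\nu$. In the layer,
$$
W-J^{-1}\Big(Q_i+\int_0^dJE\Big)\nu=\operatorname{curl}\psi,
$$
with $\psi$ supported in $|\sigma-y_i|\le C\ell$. Here $\psi_0=\psi(\cdot,0)=O(\ell^3)$, $\psi-\psi_0=O(\ell^5)$ and $\nabla\psi=O(\ell^2)$. Subtract from $W$ the curl of
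$$
\chi(d/\ell)\psi_0+\chi(2d/\ell^2)(\psi-\psi_0),
$$
which is $O(\ell^2)$. A negligible modification gives $W_i$.

It remains to bound the overlap. For fixed $x$, the function $g(s)=h_D(\theta(s))-\theta(s)\cdot x$ satisfies $g''+g=1/\kappa$. It is therefore uniformly convex where $|g|$ is small, and $\{|g|\le C\ell^2\}$ is covered by $O(1)$ intervals of length $O(\ell)$. Lemma IV.2(b) gives $|\sum\omega_iW_i|\le C\ell^3$. $\square$

**Proof of Lemma IV.4:** Let $\Xi$ be a smooth nondecreasing step on $[-2,2]$ with $\Xi'\ge1/4$ on $[-1,1]$. Put $\mu=d^2/(d^2+(r'/\ell)^2)$ and
$$
\Psi_i=C_2\ell r'\mu\,\chi(d/d_1)\sum_{j=1}^2\left[\Xi\Big(\frac{\sigma-\sigma_{ij}(d)}{C'r'}\Big)-\Xi\Big(\frac{\sigma-y_i}{\ell^3}\Big)\right].
$$
The support and gradient claims follow from (7).

For large $C_2$, the positive terms in $\partial_\sigma\Psi_i$ dominate $2C_1\ell p_i^2\mathbf 1_{|d|\le d_1}$. They also absorb the contribution to $\ell(\partial_d\Psi_i)^2$ from differentiating $\sigma_{ij}$, which is smaller by a factor $O(\ell^2)$.

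Differentiating $\mu\chi$ contributes at most $C\ell^3r'^2\mu^2/d^2\le C\ell^5\mu$. The negative terms in $\partial_\sigma\Psi_i$ have magnitude at most $Cr'\mu/\ell^2$. Since $\ell^7\le r'$, these two quantities total at most
$$
C\min\{d^2/r',\,r'/\ell^2\}.
$$
By (9), the available term $U_i/(M\ell^3)$ is at least $c\min\{d^2/(M\ell^7),\,\ell/M\}$. It dominates by (7). $\square$

**Proof of Lemma IV.5:** The function $I_0(t)=\int e^{-(t+y^2/2)^2/2}\,dy$ is positive, vanishes at infinity and satisfies $I_0''+tI_0'+I_0/2=0$. Every critical point is thus a strict maximum, so there is only one. Translate and normalize the Gaussian to a function $\Phi$ such that $I(t)=\int\Phi(t+y^2/2)\,dy$ has maximum $I(0)=1$. Then $I''(0)=-1/2$.

With $g(s)=h_D(\theta(s))-\theta(s)\cdot x$, consider
$$
\frac1a\int_0^{2\pi}\sqrt{\kappa(s)}\left[-\big(G_1\Phi(g/a^2)+G_2\Phi'(g/a^2)\big)\theta+G_3\Phi(g/a^2)\theta^\perp\right]ds,
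$$
where the $G_j(s)$ are smooth at scale $\ell$ with bounded size. Substitute $s=s_x+ay$, where $s_x$ is the normal angle at the foot of $x$. For bounded $\bar d$, with $\tau=\theta^\perp$,
$$
q=G_1I+G_2I'+O(a/\ell),\qquad p=G_3I+O(a/\ell).
$$
The remainders and their $\bar d$-derivatives are linear in $G$ and smooth at scale $\ell$.

The map $G\mapsto(q,a^2\partial_dq,p)|_\Gamma$ is therefore $\operatorname{diag}(1,-1/2,1)$ plus an operator that reduces size by $1/M$. A finite Neumann series attains the prescribed data up to a negligible error, with $G=(1,0,0)+O(1/M)$.

Discretize by (8), using both orientations of each direction. Since $h/a=1/M$, the error is negligible for bounded $\bar d$.

For $|\bar d|\ge R$, angles with $|g|\ge|d|/2$ contribute only a Gaussian tail. Other angles occur only outside $D$, and there $|g'|\ge c\sqrt{|d|}$, because $|d|\le|g|+Cg'^2$. The discrete sum is thus at most $C(R^{-1/2}+1/M)$. Choose $R$ large. Finally, remove the negligible errors in the boundary data and the negligible tail near $x_0$. $\square$

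**Proof of Lemma IV.6:** We first prove an interpolation statement. Let $K$ be an oval, $K_0\subset K$ compact and $j\ge1$. There is $k$ such that, almost surely, finitely many sampled directions have the following property. For every $g\in C^k(\partial K)$ and $t\in\mathbb R$, some ridge sum $E$ in these directions satisfies
$$
E|_{\partial K}=g,\quad E|_{K_0}=0,\quad \int_KE=t,\quad \|E\|_{C^j}\le C(\|g\|_{C^k}+|t|). \tag{11}
$$
The constant here may be random but does not depend on $m$.

Parametrize $\partial K$ by normal angle as $\gamma(t)$. Near $s$,
$$
y_s(t)=\operatorname{sgn}(t-s)\sqrt{\theta(s)\cdot(\gamma(s)-\gamma(t))}
$$
is a smooth coordinate in which $T_s$ is reflection. Call a function *symmetric* if it is supported near a sampled $s$ and is even in $y_s$. An even $C^{2j}$ function of $y$ is a $C^j$ function of $y^2$, with a norm bound [19]. Symmetric functions are therefore traces of ridge functions supported near tangent lines. In particular, $\phi$ and $-\phi\circ T_s$ agree modulo such traces.

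Cover $\partial K$ by short arcs $V_0$. By a partition of unity, it suffices to treat $g$ supported in a sufficiently small subarc $V$ about a given point of $V_0$.

*Case 1: $V_0$ lies on a conic.* In an affine arclength parameter, the $T_s$ are reflections. Three nearby sampled directions generate small translations $\alpha,\beta$. Almost surely, $\operatorname{dist}(n\beta/\alpha,\mathbb Z)\ge c/n^2$ for all $n\ge1$.

Subtract a symmetric bump so that $\int g=0$. Fourier series then solve
$$
F(t)-F(t+\beta)=\sum_{n\in\mathbb Z}g(t+n\alpha)
$$
with an $\alpha$-periodic $F$, losing at most four derivatives. Multiply $F$ by a bump whose $\alpha$-translates sum to one, obtaining $\phi$. The function $g-\phi+\phi(\cdot+\beta)$ has zero periodization. Summing its forward translates writes it as $\psi-\psi(\cdot+\alpha)$, with $\psi$ supported in a short interval. Both translation differences are sums of symmetric functions.

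*Case 2: $V_0$ does not lie on a conic.* Put $B(x,y)=\det(\gamma'(x),\gamma(y)-\gamma(x))$. The involution taking $x$ to $y$ has derivative of absolute value $B(x,y)/B(y,x)$.

Some triangle in $V_0$ has product of these ratios different from one. Otherwise, fixing one vertex gives a nonzero weight $\omega$ for which $\omega(x)B(x,y)$ is symmetric. This kernel is linear in $\mathbf x(y)=(1,\gamma(y))$, so it equals $\mathbf x(x)^TQ\,\mathbf x(y)$ for a nonzero symmetric matrix $Q$. It vanishes on the diagonal, which puts $V_0$ on a conic.

By traversing the triangle repeatedly in its expanding direction, we can map any point of a slightly larger arc $V^+$ into the interior of $V$ with derivative exceeding two in absolute value. This persists on a neighborhood and under small changes of direction. A partition of unity with $N$ pieces gives an operator $\mathcal T$, from functions supported in $V^+$ to functions supported in $V$, such that $g-\mathcal Tg$ is a controlled sum of symmetric functions and
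$$
\|\mathcal Tg\|_{C^k}\le N2^{-k}\|g\|_{C^k}+C_k\|g\|_{C^{k-1}}.
$$
This is an inequality of Lasota–Yorke type [20].

For an even nonnegative bump $\psi$ of integral one, put
$$
\mathcal Gg(t)=\int g(s)\,y_s'(s)\,\eta^{-1}\psi(y_s(t)/\eta)\,ds.
$$
Substituting $s=t+\eta y$ gives, for small $\eta$,
$$
\|g-\mathcal Gg\|_{C^k}\le3\|g\|_{C^k},\qquad \|g-\mathcal Gg\|_{C^{k-1}}\le C_k\eta\|g\|_{C^k}.
$$
These bounds persist when $s$ in $y_s(t)$ is rounded to a sufficiently dense finite set of sampled directions. Then $\mathcal Gg$ is a sum of symmetric functions. Taking $k$ large and then $\eta$ small makes $\mathcal T(\mathrm{Id}-\mathcal G)$ a contraction in $C^k$. Its Neumann series gives the required decomposition.

To prescribe the integral, take a smooth ridge function supported near a tangent line with positive integral over $K$, and let $g$ be its trace. The ridge sum representing $\mathcal Gg$ has integral $O(\eta^2)$. Moreover, $g-\mathcal Gg\to0$ in $C^k$ as $\eta$ and then the angular mesh tend to zero. Subtract this ridge sum and the interpolant of the remainder. The result has zero trace and nonzero integral, proving (11).

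Now let $e$ be the given ridge sum minus the divergence of the given field. Apply (11) first to the rescaled inclusion and then to $D$, with $K_0$ a neighborhood of $x_0$. After adding these ridge sums, $e$ vanishes on both edges and has integral zero over both ovals. Its $C^1$ norm is at most $Cr^{-C'}m^{-A}$, with $C'$ independent of $A$.

Let $w_1=(\int_0^{x_1}e,0)$. In tubular coordinates at either edge, put $w_2=J^{-1}(\int_0^dJe)\nu=O(d^2\|e\|_{C^1})$. The field $w_1-w_2$ is divergence free with zero flux, so it is a curl. Cut off its potential and subtract the resulting curl from $w_1$, at both edges. This gives a $C^1$ field $w$ with
$$
\operatorname{div}w=e,\qquad |w|\le Cr^{-2}\|e\|_{C^1}\varrho^2.
$$
For large $A$, adding $w$ preserves (4) and yields a certificate. $\square$

## References

[1] Z. Tan, Y. C. Eldar, A. Beck and A. Nehorai, "Smoothing and decomposition for analysis sparse recovery," *IEEE Trans. Signal Process.*, 2014.

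[2] L. A. Shepp and B. F. Logan, "The Fourier reconstruction of a head section," *IEEE Trans. Nucl. Sci.*, 1974.

[3] E. J. Candès, J. Romberg and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, 2006.

[4] R. A. Crowther, D. J. DeRosier and A. Klug, "The reconstruction of a three-dimensional structure from projections and its application to electron microscopy," *Proc. R. Soc. Lond. A*, 1970.

[5] D. Needell and R. Ward, "Stable image reconstruction using total variation minimization," arXiv:1202.6429.

[6] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, 2014.

[7] C. Poon, "On Cartesian line sampling with anisotropic total variation regularization," arXiv:1602.02415.

[8] G. S. Alberti, A. Felisi, M. Santacesaria and S. I. Trapasso, "Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform," arXiv:2302.03577.

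[9] A. Deniţiu, S. Petra, Cl. Schnörr and Ch. Schnörr, "Phase transitions and cosparse tomographic recovery of compound solid bodies from few projections," arXiv:1311.0423.

[10] J. S. Jørgensen and E. Y. Sidky, "How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT," arXiv:1412.6833.

[11] M. Holler and B. Wirth, "Exact reconstruction and reconstruction from noisy data with anisotropic total variation," arXiv:2207.04757.

[12] K. Bredies and D. Vicente, "A perfect reconstruction property for PDE-constrained total-variation minimization with application in quantitative susceptibility mapping," *ESAIM Control Optim. Calc. Var.*, 2019.

[13] Y. De Castro, V. Duval and R. Petit, "Exact recovery of the support of piecewise constant images via total variation regularization," arXiv:2307.03709.

[14] M. Burger and S. Osher, "Convergence rates of convex variational regularization," *Inverse Problems*, 2004.

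[15] F. John, "The Dirichlet problem for a hyperbolic equation," *Amer. J. Math.*, 1941.

[16] P. Jaming and K. Kellay, "A dynamical system approach to Heisenberg uniqueness pairs," arXiv:1312.6236.

[17] E. J. Candès and D. L. Donoho, "Recovering edges in ill-posed inverse problems: Optimality of curvelet frames," *Ann. Statist.*, 2002.

[18] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[19] H. Whitney, "Differentiable even functions," *Duke Math. J.*, 1943.

[20] A. Lasota and J. A. Yorke, "On the existence of invariant measures for piecewise monotonic transformations," *Trans. Amer. Math. Soc.*, 1973.
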